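# The Cost of Expressing Responsibility Counterfactually in Extensive Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi (2024) proved that, in finite extensive form games, responsibility for seeing to it is not definable through counterfactual responsibility. That proof gives a linear lower bound on the size of a definition and leaves open whether one fixed game defeats all definitions.

This paper shows that, for k ≥ 3 agents, the smallest definition that is correct in all games of height at most h contains $k^{\Theta(h)}$ occurrences of the counterfactual modality. The upper bound also holds for two agents, and it implies that no fixed game defeats all definitions. A single three-agent game can require a definition exponential in its number of outcomes, whereas each two-agent game admits a polynomial one. A similar split holds for the i-th order counterfactual gap statement: without the seeing-to-it modality, it takes Θ(i) occurrences for two agents and $k^{\Theta(i)}$ for k ≥ 3. All bounds concern formulae written out in full, with no shared subformulae and no additional modalities.

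## 1 Introduction

A prisoner's petition for clemency arrives at an office. The office may deny it, which ends the matter, or send it on. The prisoner goes free only if the petition survives every stop. The Montana procedure analysed by Shi (2024) has two stops, the Board and the Governor. Imagine a slower state, where the petition makes twenty stops and circulates among the same few offices in a fixed order.

Suppose that the prisoner stays in prison. An office is *responsible for seeing to* this if it issued the denial. It is *counterfactually responsible* if, at some point, it had a strategy guaranteeing release. Only the office at the final stop can ever have such a strategy. Counterfactual statements can be nested, however. The office at the nineteenth stop can be counterfactually responsible for the fact that nobody is counterfactually responsible, and so on backwards.

Can nested counterfactual statements say that the first office saw to it that the prisoner stayed in prison? They can. With two offices, the shortest such sentence mentions counterfactual responsibility 19 times. With three offices, it does so 17,709 times.

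This paper studies that cost. Section 2 reviews earlier work, and Sections 3 and 4 fix the terminology. Section 5 computes the exact cost in the above example, gives matching bounds for games of bounded height with at least three agents, and shows that single two-agent games are cheap. Section 6 treats statements about the responsibility gap. The longer proofs are in the appendix.

## 2 Literature review and discussion

Counterfactual responsibility formalises the principle of alternative possibilities discussed by Frankfurt (1969). Its sequential form appears in Yazdanpanah et al. (2019) and Baier, Funke, and Majumdar (2021). Naumov and Tao (2023) showed that in strategic games it is definable through seeing-to-it responsibility, but not conversely. Cui and Naumov (2024) proved mutual undefinability in infinite games. They also announce preliminary results on finite games, which I have not been able to consult.

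The closest work is Shi (2024), whose definitions I use. Shi shows that no formula with at most N occurrences of the counterfactual modality defines seeing to it in a certain two-agent game with N + 4 outcomes. The argument uses the truth set algebra of Knight et al. (2022). Shi remarks that no *uniform* game, one that works against every formula, is known. My lower bounds use games of the same caterpillar shape. They refine Shi's observation that a modality moves information only one step along such a game.

Shi also introduced higher-order responsibility gaps and proved that they eventually vanish. Jiang and Naumov (2026) determined the complexity of deciding whether such a gap is empty in mechanisms described by Boolean formulae. Section 6 asks instead how long a statement of the gap must be.

Exponential bounds on formula size are known in other modal logics (Adler and Immerman 2003; French et al. 2013), including bounds for descriptions of single models (Figueira and Gorín 2010). The nearest in spirit is by Fernández-Duque and Iliev (2018). They show that the duplication in the closure formula $\varphi\vee\Diamond\varphi$ is unavoidable. A similar duplication occurs here, but the operators are not normal modalities, and with two agents the duplication *can* be avoided (Lemma 6). Lemma 4 follows the classical method of formal complexity measures (see Wegener 1987). Lemma 5 borrows from Adler and Immerman the idea of reading a word off a branch of a formula.

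## 3 Game terminology

Fix a finite set $\mathcal A$ of $k\ge2$ agents. A *game* $G$ is a finite rooted tree whose non-leaf nodes are labelled with agents. Its leaves, called *outcomes*, are labelled with sets of propositional variables.

Every node counts as its own ancestor. I write $\Omega(x)$ for the set of outcomes that have ancestor $x$, and $\Omega$ for the set of all outcomes. The *height* of a node is its greatest distance to an outcome in $\Omega(x)$. The height of a game is that of its root.

**Definition 1.** For $Y\subseteq\Omega$, the set $win_a(Y)$ is defined from the leaves upwards. An outcome belongs to it iff it is in $Y$. A node labelled $a$ belongs to it iff some child does. Any other node belongs to it iff all its children do. Further,
$$D_aY=\{w\in\Omega\mid w\text{ has an ancestor in }win_a(Y)\},\qquad \partial_aY=D_aY\setminus Y.$$

The operator $D_a$ is monotone, and $Y\subseteq D_aY$.

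**Lemma 1.** *Let $a\ne b$.*

1. *Whether $x\in win_a(Y)$ depends only on $Y\cap\Omega(x)$, and does so monotonically. It holds if $\Omega(x)\subseteq Y$ and fails if $\Omega(x)\cap Y=\varnothing$.*
2. *If $Y\cap Y'=\varnothing$, then $win_a(Y)\cap win_b(Y')=\varnothing$. If $k=2$, every node lies in $win_a(Y)$ or in $win_b(\Omega\setminus Y)$.*
3. *If no ancestor of $x$ is in $win_a(Y)$, then $x\notin win_a(D_aY)$. Hence $D_aD_aY=D_aY$.*

*Proof.* Items 1 and 2 are standard backward inductions (cf. Shi 2024). For item 3, use induction on the height of $x$. An outcome satisfying the hypothesis is outside $D_aY$. If $x$ is labelled $a$, all its children satisfy the hypothesis. Otherwise at least one child does. ∎

**Definition 2.** Let $w\in Y\subsetneq\Omega$. The *$Y$-pivot* of $w$ is its lowest ancestor $v$ with $\Omega(v)\not\subseteq Y$. The label of $v$ is the *$Y$-achiever* of $w$.

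The child of the pivot on the path to $w$ is what Shi calls an achievement point.

## 4 Syntax, semantics, and cost

Formulae are given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf C_a\varphi\mid\mathsf S_a\varphi$, with $\vee$, $\top$, and $\bot$ as the usual abbreviations.

**Definition 3.** The truth set $[\![\varphi]\!]\subseteq\Omega$ has the usual Boolean clauses. In addition:

1. $w\in[\![\mathsf C_a\varphi]\!]$ iff $w\in[\![\varphi]\!]$ and some ancestor of $w$ is in $win_a([\![\neg\varphi]\!])$.
2. $w\in[\![\mathsf S_a\varphi]\!]$ iff $w$ has $[\![\varphi]\!]$-achiever $a$ and every ancestor of $w$ is in $win_a([\![\varphi]\!])$.

Thus $[\![\mathsf C_a\neg\varphi]\!]=\partial_a[\![\varphi]\!]$. The abbreviation $\mathsf D_a\varphi:=\varphi\vee\mathsf C_a\neg\varphi$ has truth set $D_a[\![\varphi]\!]$.

A *$\mathsf C$-formula* is a formula without $\mathsf S$. Its *cost* $\|\varphi\|$ is the number of occurrences of $\mathsf C$ after all abbreviations are expanded. It *defines* $\psi$ in a game if $[\![\varphi]\!]=[\![\psi]\!]$ in that game.

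## 5 The cost of seeing to it

### 5.1 In a single game

A *word* is a nonempty sequence of agents in which adjacent letters differ.

**Definition 4.** For a word $\sigma=\sigma_1\dots\sigma_m$, the game $G_\sigma$ has outcomes $0,\dots,m$. Let $x_0$ be outcome $0$. For $1\le j\le m$, node $x_j$ has label $\sigma_j$ and two children, outcome $j$ and node $x_{j-1}$. The root is $x_m$. Variable $p$ is false only in outcome $0$. All other variables are false everywhere.

This is the petition procedure with its stops numbered from last to first. The $[\![p]\!]$-pivot of an outcome $j\ge1$ is $x_j$, and all ancestors of $j$ lie in $win_{\sigma_j}([\![p]\!])$. Hence
$$[\![\mathsf S_ap]\!]=\{j\ge1\mid\sigma_j=a\}.\tag{1}$$

**Lemma 2.** *In $G_\sigma$, let $Y\neq\varnothing$ and $t=\max Y$.*

1. *If $j\in\partial_gY$, then $\sigma_e=g$ and $x_e\in win_g(Y)$ for some $e$ with $\max(j,1)\le e\le t+1$.*
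2. *If $t+1\in\partial_gY$, then $\sigma_{t+1}=g$, and $Y$ contains each $j\in[1,t]$ such that $g\notin\{\sigma_j,\dots,\sigma_t\}$.*

*Proof.* The lowest ancestor of $j$ in $win_g(Y)$ has a child outside this set. It is therefore a node $x_e$ labelled $g$, with $e\ge\max(j,1)$. Suppose $e\ge t+2$. Then $e\notin Y$, so $x_{e-1}\in win_g(Y)$. This node is not labelled $g$, so $e-1\in Y$, contradicting $t=\max Y$.

In item 2 we have $e=t+1\notin Y$, so $x_t\in win_g(Y)$. Now descend from $x_t$. Both children of a node in $win_g(Y)$ that is not labelled $g$ are again in $win_g(Y)$. ∎

The *default* of a formula is its truth value in the one-outcome game in which only $p$ is true. Its *support* $\operatorname{supp}\varphi$ in $G_\sigma$ is the set of outcomes where its value differs from the default. An occurrence of $\mathsf C_g\psi$ is *active* if the default of $\psi$ is true.

**Lemma 3.** *The support of a variable is contained in $\{0\}$. Also, $\operatorname{supp}\neg\psi=\operatorname{supp}\psi$ and $\operatorname{supp}(\psi\wedge\chi)\subseteq\operatorname{supp}\psi\cup\operatorname{supp}\chi$. If $\mathsf C_g\psi$ is active, its support is $\partial_g\operatorname{supp}\psi$. Otherwise its support is contained in $\operatorname{supp}\psi$.*

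*Proof.* The Boolean cases are immediate. The default of $\mathsf C_g\psi$ is false, so its support is its truth set. If it is active, then $\operatorname{supp}\psi=[\![\neg\psi]\!]$. If not, then $[\![\mathsf C_g\psi]\!]\subseteq[\![\psi]\!]=\operatorname{supp}\psi$. ∎

Call $\sigma$ *cyclic* if $\sigma_i=\sigma_j$ exactly when $i\equiv j\pmod k$. Put $f_k(j)=0$ for $j\le0$, and
$$f_k(j)=1+f_k(j-1)+\dots+f_k(j-k+1)\quad\text{for }j\ge1.$$
For $j\ge0$ we have $f_2(j)=j$ and $f_3(j)=F_{j+2}-1$, where $F_1=F_2=1,\dots$ are the Fibonacci numbers. Also $f_k\ge f_3$ for $k\ge3$.

Define $\mu(\varnothing)=0$. For a set $Y$ with maximum $t$, define
$$\mu(Y)=\sum_{j\in Y,\ j\ge t-k+2}f_k(j),\qquad\text{so that}\quad f_k(t)\le\mu(Y)\le f_k(t+1)-1.\tag{2}$$

**Lemma 4.** *If $\sigma$ is cyclic, then $\|\varphi\|\ge\mu(\operatorname{supp}\varphi)$ for every $\mathsf C$-formula $\varphi$.*

*Proof.* By Lemma 3 and structural induction, two inequalities suffice.

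First, $\mu(Y)\le\mu(Y_1)+\mu(Y_2)$ whenever $Y\subseteq Y_1\cup Y_2$. If some $Y_i$ has a greater maximum than $Y$, this follows from (2). Otherwise each term of $\mu(Y)$ is a term of $\mu(Y_1)$ or of $\mu(Y_2)$.

Second, $\mu(\partial_gY)\le\mu(Y)+1$. Assume $\partial_gY\ne\varnothing$, and let $t=\max Y$ and $t'=\max\partial_gY$. The two sets are disjoint, so Lemma 2 gives $t'<t$ or $t'=t+1$. In the first case, (2) gives $\mu(\partial_gY)<\mu(Y)$. In the second case, Lemma 2(2) shows that $Y$ contains every positive integer in $[t-k+2,t]$. Hence $\mu(Y)=f_k(t+1)-1$ and $\mu(\partial_gY)=f_k(t+1)$. ∎

**Theorem 1 (exact cost).** *Let $\sigma$ be cyclic of length $m$, and let $a=\sigma_m$. The least cost of a $\mathsf C$-formula that defines $\mathsf S_ap$ in $G_\sigma$ is $f_k(m)-1$.*

*Proof.* The support of such a formula is the set (1) or its complement. The former has $\mu$-value $f_k(m)$ and the latter has $\mu$-value $f_k(m)-1$. Lemma 4 gives the lower bound.

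For the upper bound, omit conjuncts with non-positive indices and define
$$\pi_j=p\wedge\neg\tau_{j-1}\wedge\dots\wedge\neg\tau_{j-k+1},\qquad\tau_j=\mathsf C_{\sigma_j}\pi_j.$$
Then $\|\pi_j\|=f_k(j)-1$. I claim that $[\![\tau_j]\!]=\{i\in[1,j]\mid\sigma_i=\sigma_j\}$.

By induction, $\pi_j$ is false exactly on $Y=\{0\}\cup\{i\in[1,j-1]\mid\sigma_i\ne\sigma_j\}$. The nodes $x_0,\dots,x_j$ all lie in $win_{\sigma_j}(Y)$, and $\max Y=j-1$. By Lemma 2, $\partial_{\sigma_j}Y=[0,j]\setminus Y$, which proves the claim. The same description of $Y$ for $j=m$ shows that $[\![\pi_m]\!]$ is the set (1). ∎

For $m=20$, this gives the two numbers in the introduction.

### 5.2 In all games of bounded height

A formula that must work in many games cannot be tailored to the order of the agents. This makes the base of the exponent grow with $k$. For $1\le\ell\le k-2$, put
$$P_\ell=(k-2)(k-3)\cdots(k-\ell-1).$$
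The next lemma is proved in Appendix A.

**Lemma 5.** *Let $1\le\ell\le k-2$, $r\ge0$, and $T=1+r(\ell+1)$. If a $\mathsf C$-formula $\varphi$ has cost less than $P_\ell^{\,r}$, then there is a word $\rho$ of length $T$ such that $\operatorname{supp}\varphi\subseteq[0,T-1]$ in $G_\sigma$ for every word $\sigma$ beginning with $\rho$.*

**Theorem 2 (lower bound).** *Let $h\ge2$. If a $\mathsf C$-formula $\varphi$ defines $\mathsf S_ap$ in all games of height at most $h$, then $\|\varphi\|\ge f_k(h)-1$, and*
$$\|\varphi\|\ge P_\ell^{\lfloor (h-2)/(\ell+1)\rfloor}\quad\text{whenever }1\le\ell\le k-2.$$

*Proof.* The first bound follows from Theorem 1. Suppose that the second fails. Lemma 5 gives a word $\rho$ of length $T\le h-1$. Append $a$ to $\rho$ unless it already ends with $a$, and call the result $\sigma$. By (1), $\varphi$ is true in an outcome $j\ge T$ of $G_\sigma$. The default of $\varphi$ is false, because $\mathsf S_ap$ is false in a one-outcome game. Thus $j\in\operatorname{supp}\varphi$, a contradiction. ∎

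**Theorem 3 (upper bound).** *For all $k\ge2$ and $h\ge1$, there is a $\mathsf C$-formula of length $k^{O(h)}$ and modal depth $O(h)$ that defines $\mathsf S_ap$ in all games of height at most $h$. The implied constants are absolute.*

The proof is in Appendix B. It places no bound on the number of children of a node. The idea is to enlarge $[\![\neg p]\!]$ with the operators $D_g$ until it reaches the pivot of an outcome. Another branch may reach a higher node first and absorb the outcome too early. The proof removes such branches and shows that $O(h)$ removals suffice in total.

**Corollary 1.** *For $k\ge3$ and $h\ge4$, the least cost of defining $\mathsf S_ap$ in all games of height at most $h$ is $k^{\Theta(h)}$. For every $k\ge2$, there is no game in which all $\mathsf C$-formulae fail to define $\mathsf S_ap$.*

*Proof.* Use the first bound of Theorem 2 if $k=3$, and the second with $\ell=1$ if $k\ge4$. The rest is Theorem 3. ∎

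So the uniform game that Shi asked about does not exist.

### 5.3 In a single game with two agents

The third agent is necessary for the exponential growth in Theorem 1. The next theorem is proved in Appendix C.

**Theorem 4.** *If $k=2$, then each game with $N$ outcomes has a $\mathsf C$-formula of cost $O(N^4)$ that defines $\mathsf S_ap$ in that game.*

A node with one child belongs to the same winning sets as that child and is never a pivot. Contracting such nodes therefore preserves all truth sets, and it leaves a game of height less than $N$. Theorems 1, 3, and 4 now give the following.

**Corollary 2.** *Consider the least cost of defining $\mathsf S_ap$ in a game, maximised over games with $N\ge2$ outcomes. It lies between $N-2$ and $O(N^4)$ for $k=2$. It is $2^{\Theta(N)}$ for each fixed $k\ge3$.*

## 6 The cost of responsibility gaps

Shi's counterfactual gap statements are
$$\mathsf G_0=p,\qquad\mathsf G_{i+1}=\mathsf G_i\wedge\bigwedge_{g\in\mathcal A}\neg\mathsf C_g\mathsf G_i.$$
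As written, $\mathsf G_i$ has cost $(k+1)^i-1$. Let $\gamma_k(i)$ be the least cost of a $\mathsf C$-formula that defines $\mathsf G_i$ in all games. The sets $V_i=[\![\neg\mathsf G_i]\!]$ satisfy
$$V_{i+1}=\bigcup_gD_gV_i.\tag{3}$$

The default of $\mathsf G_i$ is true. By (3) and Lemma 2, its support in $G_\sigma$ is $[0,i]$ whenever $\sigma$ has length at least $i$. Any formula that defines $\mathsf G_i$ in all games has the same default and support. Hence, by Lemma 4,
$$\gamma_k(i)\ge f_k(i+1)-1.\tag{4}$$

### 6.1 With two agents

With two agents, each step can discard all previously collected outcomes except the original ones. The next lemma makes this precise and is proved in Appendix C.

**Lemma 6.** *Let $k=2$, and let $g_1,g_2,\dots$ alternate between the two agents. Put*
$$\beta_0=\neg p,\quad\beta_j=\neg p\vee\mathsf C_{g_j}\neg\beta_{j-1},\qquad X_0=[\![\neg p]\!],\quad X_j=D_{g_j}X_{j-1}.$$
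*Then $[\![\beta_j]\!]\subseteq X_j$ and $D_{g_{j+1}}[\![\beta_j]\!]=X_{j+1}$ for all $j\ge0$, in every game.*

**Theorem 5.** *$i\le\gamma_2(i)\le4i-2$ for all $i\ge1$.*

*Proof.* The lower bound is (4). Let $\mathcal A=\{a,b\}$. By (3), $D_bV_j\subseteq V_{j+1}\subseteq D_aD_bV_j$. Lemma 1(3) gives $D_aV_{j+1}=D_aD_bV_j$, and symmetrically for $b$. By induction, $V_i$ is the union of the two sets obtained from $V_0$ by applying $i$ alternating operators. By Lemma 6, each of these is the truth set of a formula $\mathsf D_{g_i}\beta_{i-1}$, whose cost is $2i-1$. ∎

### 6.2 With more agents

**Theorem 6.** *For $k\ge3$, $i\ge1$, and $1\le\ell\le k-2$,*
$$\max\Big\{f_k(i+1)-1,\ P_\ell^{\lfloor(i-1)/(\ell+1)\rfloor}\Big\}\le\gamma_k(i)\le(k+1)^i-1.$$
*In particular, $\gamma_k(i)=k^{\Theta(i)}$ for $i\ge3$, and $\liminf_{i\to\infty}\gamma_k(i)^{1/i}\ge(1-o(1))k$ as $k\to\infty$.*

*Proof.* The upper bound is the cost of $\mathsf G_i$, and the first lower bound is (4). If the second lower bound failed, Lemma 5 would give a word of length $T\le i$. Extend it to length $i$. The support $[0,i]$ is then not contained in $[0,T-1]$, a contradiction.

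The estimate $k^{\Theta(i)}$ follows as in Corollary 1. For the last claim, take $\ell=\lfloor\sqrt k\rfloor$. Then $P_\ell^{1/(\ell+1)}\ge(k-\ell-1)^{\ell/(\ell+1)}=(1-o(1))k$. ∎

Thus Shi's recursive definition can be shortened exponentially for two agents. For many agents, even its base $k+1$ is asymptotically optimal among $\mathsf C$-formulae.

## 7 Conclusion

With at least three agents, the linear bound behind Shi's undefinability theorem can be raised to $k^{\Theta(h)}$ and no further. The passage from two agents to three turns polynomial costs into exponential ones, both for seeing to it in a single game and for gap statements.

I have not determined the cost of one formula that defines $\mathsf S_ap$ in all *two-agent* games of height at most $h$. The results above place it between $h-1$ and $2^{O(h)}$.

The lower bounds also depend on writing formulae in full, and they do not imply that responsibility is hard to compute. The three offices of the introduction could escape their 17,709 clauses by keeping records. If each statement $\tau_j$ may cite earlier ones by name, nineteen such statements are enough.

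# Technical Appendix

## A Proof of Lemma 5

Arrange the active occurrences of $\varphi$ in a forest, where the parent of an occurrence is the nearest active occurrence enclosing it. This forest does not depend on the game.

In a game $G_\sigma$, an active occurrence $o=\mathsf C_g\psi$ has *agent* $g$, input $in(o)=\operatorname{supp}\psi$, and output $out(o)=\partial_g\,in(o)$. By Lemma 3, each positive element of $in(o)$ is in the output of a child of $o$. Each positive element of $\operatorname{supp}\varphi$ is in the output of a root.

Fix an agent $d$. For $s=0,\dots,r$, I construct a word $\rho_s$ of length $t_s=1+s(\ell+1)$ that does not end with $d$. I also construct a subforest $R_s$, closed under parents, with two properties:

- (a) $R_s$ has at most $\|\varphi\|/P_\ell^{\,s}$ leaves.
- (b) If $\sigma$ begins with $\rho_s$, then every occurrence whose output contains a number at least $t_s$ belongs to $R_s$.

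By (a), $R_r$ is empty. By (b), $\rho_r$ is then the required word.

To start, let $\rho_0$ be any letter other than $d$, and let $R_0$ be the whole forest.

**Construction.** Suppose $\rho_s$ and $R_s$ are given. A *candidate* is a sequence of $\ell$ distinct agents that avoids both $d$ and the last letter of $\rho_s$. There are $P_\ell$ candidates. A *fork* is an occurrence with at least two children in $R_s$. There are no more forks than leaves of $R_s$.

Walk from a fork up to its root, including both ends, and record each agent other than $d$ at its first appearance. The fork *spells* a candidate $u$ if the record begins with $u$. Each fork spells at most one candidate, so some candidate $u$ is spelled by at most a $1/P_\ell$ fraction of the forks.

Let $\rho_{s+1}=\rho_s\,d\,u$. Let $R_{s+1}$ consist of the forks that spell $u$ and their ancestors. Then (a) holds.

**Verification of (b).** Let $\sigma$ begin with $\rho_{s+1}$, and write $t=t_s$. Suppose $\max out(o)\ge t+\ell+1$.

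Call an occurrence *heavy* if its output contains a number at least $t+2$, or contains both $t$ and $t+1$. Then $o$ is heavy. Descend from $o$, always choosing a heavy child whose output has the greatest maximum, until there is no heavy child. List this path from the bottom as $o_0,\dots,o_q=o$.

A heavy output has maximum at least $t+1$, and any other output is contained in $[0,t+1]$. Therefore
$$\max in(o_0)\le t+1,\qquad\max in(o_i)\le\max out(o_{i-1})\quad(i\ge1).\tag{5}$$

*The occurrence $o_0$ is a fork.* By (5) and Lemma 2, $out(o_0)\subseteq[0,t+2]$. Suppose $t+2\notin out(o_0)$. Then $t,t+1\in out(o_0)$, so neither number is in $in(o_0)$. Thus $\max in(o_0)\le t-1$, which contradicts $t+1\in out(o_0)$ by Lemma 2.

Hence $t+2\in out(o_0)$ and $\max in(o_0)=t+1$. By Lemma 2(2), the agent of $o_0$ is $\sigma_{t+2}$. This agent differs from $\sigma_t$ and $\sigma_{t+1}$, so $t,t+1\in in(o_0)$. Both numbers are positive and no child is heavy, so they come from two different children. Both children are in $R_s$ by (b).

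*The fork $o_0$ spells $u$.* Put $M_i=\max_{j\le i}\max out(o_j)$ and $e_0=M_0=t+2$. For $i\ge1$, apply Lemma 2(1) to $\max out(o_i)$. Together with (5), it gives an index $e_i$ such that $o_i$ has agent $\sigma_{e_i}$, the node $x_{e_i}$ is in $win_{\sigma_{e_i}}(in(o_i))$, and
$$t+1\le\max out(o_i)\le e_i\le M_{i-1}+1.$$
If $e_i\le M_{i-1}$, then $M_i=M_{i-1}$. If $e_i=M_{i-1}+1$, then $e_i\notin in(o_i)$ by (5), so $e_i\in out(o_i)$ and $M_i=e_i$.

Thus $M_i$ is the running maximum of $e_0,e_1,\dots$. It starts at $t+2$, rises in steps of one, and reaches $t+\ell+1$. No index is below $t+1$, and $\sigma_{t+1}=d$. The record of $o_0$ therefore begins with $\sigma_{t+2}\dots\sigma_{t+\ell+1}=u$. Hence $o\in R_{s+1}$. ∎

## B Proof of Theorem 3

In Appendices B and C, pivots and achievers refer to the set $[\![p]\!]$. A formula is *plain* if it is a $\mathsf C$-formula whose only variable is $p$.

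### B.1 Two auxiliary lemmas

**Lemma 7.** *Let $g\ne b$ and $E=D_b\partial_gY$. Then $E\subseteq D_gY$. If no proper ancestor of $x$ is in $win_g(Y)$, then also*

1. *$x\notin win_e(E)$ for every agent $e\ne g$;*
2. *$x\notin win_g(Y\cap E)$.*

*Proof.* Call a node *steady* if the path from the root to it never steps from inside $win_g(Y)$ to outside. A steady node labelled $g$ has a steady child, and all children of any other steady node are steady. Hence every steady node is in $win_g(Q)$, where $Q$ is the set of steady outcomes.

A steady outcome in $D_gY$ belongs to $Y$, so $Q\cap\partial_gY=\varnothing$. By Lemma 1(2), no steady node is in $win_b(\partial_gY)$. Ancestors of steady nodes are steady, so $Q\cap E=\varnothing$.

Outcomes outside $D_gY$ are steady, which gives $E\subseteq D_gY$. The node $x$ is steady, which gives item 1 by Lemma 1(2).

If $x\in win_g(Y\cap E)$, then some path inside this winning set leads from $x$ to an outcome of $E$. The path lies in $win_g(Y)$, so that outcome is steady. This contradicts $Q\cap E=\varnothing$. ∎

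**Lemma 8.** *A plain formula has a constant truth value on $\Omega(x)$ whenever $\Omega(x)\subseteq[\![p]\!]$.*

*Moreover, let $Y$ be the truth set of a plain formula, and let $w\in\partial_gY$ have pivot $v$ and achiever $c$. Then some ancestor of $v$ is in $win_g(Y)$, and $\Omega(v)\subseteq D_c\partial_gY$.*

*Proof.* The first claim is a structural induction, in which only $\mathsf C_g\psi$ needs comment. If $\psi$ is false on $\Omega(x)$, so is $\mathsf C_g\psi$. If $\psi$ is true there, no node in the subtree of $x$ is in $win_g([\![\neg\psi]\!])$. The value of $\mathsf C_g\psi$ then depends only on the proper ancestors of $x$.

For the second claim, let $x$ be the child of $v$ on the path to $w$. Since $w\notin Y$, the first claim gives $\Omega(x)\cap Y=\varnothing$. An ancestor of $w$ in $win_g(Y)$ must therefore be an ancestor of $v$. Hence $\Omega(x)\subseteq\partial_gY$, and so $v\in win_c(\partial_gY)$. ∎

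### B.2 Identifying the achiever

**Definition 5.** Let $w$ have pivot $v$ and achiever $c$. A plain formula with truth set $Y$ is a *witness* for $w$ if

- (W1) $w\notin Y$;
- (W2) $v\in win_c(Y)$;
- (W3) no ancestor of $v$ is in $win_b(\partial_cY)$ for any $b\ne c$.

For a finite set $H$ of plain formulae, put
$$\alpha_a(H)=p\wedge\bigvee_{\eta\in H}\Big(\mathsf C_a\neg\eta\wedge\bigwedge_{b\ne a}\ \bigwedge_{\theta\in H}\neg\mathsf C_b\neg\big(\theta\wedge\mathsf D_b\mathsf C_a\neg\eta\big)\Big).$$

**Lemma 9.** *Suppose that, in a given game, $H$ contains a witness for every outcome that has an achiever. Then $\alpha_a(H)$ is true exactly in the outcomes whose achiever is $a$.*

*Proof.* The formula is false outside $[\![p]\!]$. If $[\![p]\!]=\Omega$, each $\eta$ is constant by Lemma 8, so the formula is false everywhere. It remains to consider an outcome $w$ with a pivot $v$.

Suppose the achiever is $a$. Let $\eta\in H$ be a witness, with truth set $Y$. By (W1) and (W2), $w\in\partial_aY$. If the conjunct for some $b$ and $\theta$ failed at $w$, Lemma 8 would give an ancestor of $v$ in $win_b([\![\theta]\!]\cap D_b\partial_aY)$. By monotonicity and Lemma 1(3), some ancestor of $v$ would be in $win_b(\partial_aY)$. This contradicts (W3). So the disjunct for $\eta$ holds.

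Suppose the achiever is $b\ne a$, and let $\theta\in H$ be a witness. Consider any $\eta\in H$ with $w\in\partial_a[\![\eta]\!]$. By Lemma 8, the set $E=D_b\partial_a[\![\eta]\!]$ contains $\Omega(v)$. By (W1) and (W2) for $\theta$, it follows that $w\in\partial_b([\![\theta]\!]\cap E)$. Hence every disjunct fails. ∎

### B.3 Constructing witnesses

Consider the following operations on a pair $(\eta,\zeta)$ of plain formulae. Here $g\ne b$ and $\varepsilon=\mathsf D_b\mathsf C_g\neg\eta$.

| Operation | Result |
|---|---|
| Grow | $\big(\zeta\wedge\bigvee_{e\in\mathcal A}\mathsf D_e\eta,\ \zeta\big)$ |
| $\mathrm{Cut}_1(g,b)$ | $(\eta\wedge\varepsilon,\ \zeta\wedge\varepsilon)$ |
| $\mathrm{Cut}_2(g,b)$ | $(\eta\wedge\varepsilon,\ \zeta\wedge\mathsf D_g\eta)$ |

Let $H_h$ be the set of first components of pairs obtainable from $(\neg p,\top)$ by at most $5h$ operations.

**Lemma 10.** *In a game of height at most $h$, every outcome that has an achiever has a witness in $H_h$.*

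*Proof.* Fix $w$ with pivot $v$ and achiever $c$. I choose the operations one at a time. Let $(Y,Z)$ be the truth sets of the current pair, and let $r$ be the number of Grow steps so far. The following conditions hold initially and will be maintained:

- (I1) $Y\cup\Omega(v)\subseteq Z$.
- (I2) $w\notin Y$ and $Y\cap\Omega(v)\ne\varnothing$.
- (I3) Each outcome in $Y\cap\Omega(v)$ has an ancestor $u$ of height at least $r$ with $\Omega(u)\subseteq Y$.

Apply any of the following rules for as long as one is applicable.

**Rule A.** If $w\notin\partial_gY$ for all $g$, apply Grow.

The new set $Y'$ contains $Y$, and (I1) and (I2) are preserved. For (I3), take $w'\in Y'\cap\Omega(v)$ and an ancestor $x$ of $w'$ in some $win_g(Y)$. The node $x$ is not an ancestor of $w$, so it is strictly below $v$.

Choose an outcome in $Y\cap\Omega(x)$, and let $u$ be its highest ancestor with $\Omega(u)\subseteq Y$. Then $u$ has height at least $r$ and is strictly below $v$. Its parent $u'$ is in $win_e(Y)$, where $e$ is the label of $u'$.

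The nodes $x$ and $u'$ lie on one path. The higher of them is an ancestor of $w'$, has height at least $r+1$, and lies in the subtree of $v$. By (I1), all its outcomes are in $Y'$.

**Rule B.** If $w\in\partial_gY$ for some $g\ne c$, apply $\mathrm{Cut}_1(g,c)$.

By Lemma 8, $E=D_c\partial_gY$ contains $\Omega(v)$. Nothing changes inside $\Omega(v)$, so the conditions are preserved.

**Rule C.** If $w\in\partial_cY$ and $E=D_b\partial_cY$ meets $Y\cap\Omega(v)$ for some $b\ne c$, apply $\mathrm{Cut}_2(c,b)$.

By Lemma 8, $\Omega(v)\subseteq D_cY$, so (I1) is preserved. So is (I2). An outcome in $Y\cap E\cap\Omega(v)$ has an ancestor $x\in win_b(\partial_cY)$. Since $\Omega(x)\not\subseteq Y$, this node is above the ancestor $u$ supplied by (I3). Thus $\Omega(u)\subseteq Y\cap E$, and (I3) is preserved.

**Number of steps.** By (I2) and (I3), $r$ is less than the height of $v$. So Rule A is used at most $h-1$ times.

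The *trigger* of a step by Rule B or C is the highest ancestor of $v$ in $win_g(Y)$, where $g=c$ for Rule C. It exists by Lemma 8. Note that $Z$ never grows, and that $Y$ grows only under Rule A.

Consider a B-step with trigger $z$. By Lemma 7 and Lemma 1(3), no proper ancestor of $z$ is in $win_e(E)$ for any agent $e$. All later sets $Y$ are contained in $E$, so no later trigger is above $z$. Lemma 7 also gives $z\notin win_e(Y\cap E)$ for every $e$. Hence the next B-trigger is strictly below $z$ unless Rule A is used in between.

Consider a C-step with trigger $z$. All later sets $Y$ are contained in the present $D_cY$. By Lemma 1(3), no later C-trigger is above $z$. By Lemma 7(2), the next C-trigger is strictly below $z$ unless Rule A is used in between.

The node $v$ has at most $h$ ancestors. Each of Rules B and C is therefore used at most $2h$ times, and the process stops within $5h$ steps.

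**The final formula is a witness.** When no rule applies, $w\in\partial_cY$ and
$$D_b\partial_cY\cap Y\cap\Omega(v)=\varnothing\quad\text{for all }b\ne c.\tag{6}$$
Condition (W1) is part of (I2). A violation of (W3) would give $\Omega(v)\subseteq D_b\partial_cY$, contradicting (6) and (I2).

Suppose that (W2) fails. In the subtree of $v$, take a node $x$ of least height with $x\notin win_c(Y)$ and $\Omega(x)\cap Y\ne\varnothing$. It is not an outcome. It is not labelled $c$ either, since one of its children would then have the same two properties.

So $x$ has a label $b\ne c$ and a child $y\notin win_c(Y)$. By minimality, $\Omega(y)\cap Y=\varnothing$. Since $\Omega(v)\subseteq D_cY$, we get $\Omega(y)\subseteq\partial_cY$ and hence $x\in win_b(\partial_cY)$. Then $\Omega(x)\subseteq D_b\partial_cY$, contradicting (6). ∎

### B.4 Completing the definition

Put $\kappa_0=\neg p$ and $\kappa_{j+1}=\bigvee_{b\ne a}\mathsf D_b\kappa_j$.

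**Lemma 11.** *In a game of height at most $h$, $[\![\kappa_h]\!]$ is the set $U$ of outcomes that have an ancestor outside $win_a([\![p]\!])$.*

*Proof.* From any ancestor of an outcome outside $U$, agent $a$ can keep the play in $win_a([\![p]\!])$ and so force $\Omega\setminus U$. By Lemma 1(2), $D_bU=U$ for $b\ne a$. Hence $[\![\kappa_j]\!]\subseteq U$ for all $j$.

Conversely, I show by induction on $j$ that $\Omega(x)\subseteq[\![\kappa_j]\!]$ for each $x\notin win_a([\![p]\!])$ of height at most $j$. This is clear for outcomes. If $x$ is labelled $a$, the induction hypothesis applies to all its children. If $x$ is labelled $b\ne a$, it applies to some child, so $x\in win_b([\![\kappa_{j-1}]\!])$. ∎

*Proof of Theorem 3.* By Lemmas 9–11, the formula $\alpha_a(H_h)\wedge\neg\kappa_h$ defines $\mathsf S_ap$ in all games of height at most $h$.

There are fewer than $2k^2$ operations, so $|H_h|\le(2k^2)^{5h}$. Each operation multiplies the total length of a pair by $O(k)$ and adds at most two to its modal depth. The same is true of each step from $\kappa_j$ to $\kappa_{j+1}$. The formula therefore has length $k^{O(h)}$ and modal depth $O(h)$. ∎

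## C Proofs for two agents

Here $k=2$, and $\bar g$ denotes the agent other than $g$.

### C.1 Proof of Lemma 6

Write $B=[\![\neg p]\!]$ and $Y_j=[\![\beta_j]\!]$. A node is *topmost* in a set if it belongs to the set and none of its proper ancestors does. I first prove by induction on $j$ that
$$\text{each topmost node of }win_{g_{j+1}}(Y_j)\text{ lies in }win_{g_{j+2}}(Y_{j+1}).\tag{7}$$

Let $g=g_{j+1}$, and let $z$ be such a node. I claim that $z\notin win_g(Y_j\setminus B)$. For $j=0$, the set $Y_j\setminus B$ is empty. For $j\ge1$, it equals $\partial_{\bar g}Y_{j-1}$. If $z$ had a proper ancestor in $win_{\bar g}(Y_{j-1})$, the highest such ancestor would lie in $win_g(Y_j)$ by the induction hypothesis. This is impossible because $z$ is topmost. The claim now follows from Lemma 7(1), since $\partial_{\bar g}Y_{j-1}\subseteq D_g\partial_{\bar g}Y_{j-1}$.

By Lemma 1(2), $z\in win_{\bar g}(B\cup(\Omega\setminus Y_j))$. On $\Omega(z)$, the set $B\cup(\Omega\setminus Y_j)$ coincides with $Y_{j+1}$. This proves (7).

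The lemma holds for $j=0$. If it holds for $j$, then (7) gives
$$Y_{j+1}\subseteq D_gY_j=X_{j+1}\subseteq D_{\bar g}Y_{j+1}.$$
Applying $D_{\bar g}$ and Lemma 1(3) yields $D_{\bar g}Y_{j+1}=X_{j+2}$. ∎

### C.2 Proof of Theorem 4

**Lemma 12.** *In a two-agent game of height $h$, let $\psi$ be plain and let $v\in win_g([\![\psi]\!])$ be a non-leaf node. Then there is a plain formula $\psi'$ of cost at most $\|\psi\|+h-1$ that agrees with $\psi$ on $\Omega(v)$ and has all ancestors of $v$ in $win_g([\![\psi']\!])$.*

*Proof.* Give a node value 1 if it is in $win_g([\![\psi]\!])$, and value 0 otherwise. The *top zone* consists of the nodes all of whose ancestors have the same value.

Replace $\psi$ by $\mathsf C_{\bar g}\psi$ if the root has value 1, and by $\neg\mathsf C_g\neg\psi$ otherwise. By Lemma 1(2), this reverses the truth value exactly at the outcomes in the top zone.

Nodes outside the zone keep their values, since no outcome below them changes. Nodes in the zone reverse their values, by induction on height. Indeed, their children in the zone are reversed, and their other children already have the opposite value.

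Suppose the values along the path from the root to $v$ are not constant. Then the replacement leaves $\Omega(v)$ untouched and removes one change of value from that path. At most $h-1$ replacements therefore suffice. ∎

*Proof of Theorem 4.* Contract nodes with one child, so that the height $h$ is less than $N$. Let $w$ have pivot $v$ and achiever $c$. I construct a witness for $w$ of cost at most $2h^2$.

Apply Lemma 6 in the subgame rooted at $v$, writing $Y_i$ for the truth set of $\beta_i$ there. If $X_i$ contains all outcomes below a node, then $X_{i+2}$ contains all outcomes below its parent. Since $X_0\ne\varnothing$, it follows that $w\in X_{2h}$.

Let $j<2h$ be least with $w\in X_{j+1}$. Then $v\notin win_{g_{i+1}}(Y_i)$ for $i<j$. Also $w\notin X_j\supseteq Y_j$, so $w\in\partial_{g_{j+1}}Y_j$ in the subgame. By Lemma 8, the node $v$ is in $win_{g_{j+1}}(Y_j)$, while its child on the path to $w$ is not. Hence $g_{j+1}=c$.

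Now work in the whole game. For $i\le j$, I construct a plain formula $\psi_i$ of cost at most $ih$ with $[\![\psi_i]\!]\cap\Omega(v)=Y_i$. Let $\psi_0=\neg p$.

For $i<j$, put $g=g_{i+1}$. By Lemma 1(2), $v\in win_{\bar g}([\![\neg\psi_i]\!])$. Lemma 12 gives a formula $\chi$ that agrees with $\neg\psi_i$ on $\Omega(v)$ and has all ancestors of $v$ in $win_{\bar g}([\![\chi]\!])$. None of these ancestors is in $win_g([\![\neg\chi]\!])$. Thus $\psi_{i+1}=\neg p\vee\mathsf C_g\chi$ has the required truth set on $\Omega(v)$.

Finally, apply Lemma 12 to $\psi_j$ and $c$. The resulting formula has cost at most $2h^2$. Its truth set $Y$ omits $w$, and all ancestors of $v$ are in $win_c(Y)$. By Lemma 1(2), it is a witness for $w$.

Let $H$ contain one such witness for each outcome that has an achiever. By Lemmas 9 and 1(2), the formula $\alpha_a(H)\wedge\neg\mathsf C_{\bar a}p$ defines $\mathsf S_ap$ in the game. Its cost is $O(N^2h^2)=O(N^4)$. ∎
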